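# The price of finite expected effort in computing the power of Monte Carlo tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines what is lost when the power of a Monte Carlo test must be computed from $N$ simulated datasets with a finite expected number of resamples. Gandy and Rubin-Delanchy made the expected effort finite by abandoning the two datasets that take longest to decide. We prove a converse. As far as worst-case guarantees are concerned, every procedure with finite expected effort is matched by one that abandons these two and sees only the other decisions, in the order in which they were reached. It follows that the smallest possible worst-case bias is of order $N^{-2}$. For a confidence interval of length $\Delta$, we show that finite expected effort costs of order $\Delta^{-1/2}/\log(1/\Delta)$ additional datasets, whereas the existing method uses of order $1/\Delta$. If the order of the decisions is ignored, the cost is of order $\Delta^{-1/2}$, and we find the constant.

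## 1. Introduction

Let $F$ be an unknown cumulative distribution function (CDF) on $[0,1]$, let $\alpha\in(0,1)$, and let $p_1,\dots,p_N$ be independent draws from $F$. The $p_i$ are not observed. For each $i$ we may instead draw independent Bernoulli$(p_i)$ variables $X^i_1,X^i_2,\dots$, which form the $i$th *stream*. The quantity of interest is $\beta=F(\alpha)$.

In a simulation study of a bootstrap or permutation test, a stream is a simulated dataset, $p_i$ is its exact $p$-value, each $X^i_j$ comes from one resample, and $\beta$ is the power at level $\alpha$. Two resources are spent: the number $N$ of datasets, and the *effort* $e$, which is the total number of $X^i_j$ drawn.

With bounded effort, point masses just below and just above $\alpha$ cannot be told apart, so the worst-case bias is at least $1/2$. One can instead run each stream until the sequential test of Gandy [5] decides whether $p_i\le\alpha$. This gives a binomial experiment up to an arbitrarily small error, but the expected effort is infinite when $F$ has a positive density at $\alpha$. Gandy and Rubin-Delanchy [6] showed that it becomes finite if the two slowest streams are left unresolved. They take the union of the confidence intervals (CIs) over all outcomes of these streams, and increase $N$ until the union is short enough.

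We ask how many additional datasets a finite expected effort really costs. Two might seem enough, but the abandoned streams are not a random sample. The union used in [6] costs about $4/\Delta$ datasets for a CI of length $\Delta$. We show that the smallest possible cost is of order
$$\frac{1}{\sqrt{\Delta}\,\log(1/\Delta)} .$$
The lower bound covers all sequential procedures, including those that pool information across unresolved streams as in [6], Section 4.

Earlier work has addressed other trade-offs. Oden [15] and Boos and Zhang [2] fix the number of resamples per dataset, as does recent work on CIs for binomial mixtures [1, 19]. Giles and Haji-Ali [7], Lee and Valiant [12] and Wang et al. [17] reduce the total effort when the supply of streams is unlimited. Closest to our question are [6] and Hahn [9], who gives finite and infinite expected runtime results for multiple testing. The bias caused by stopping parallel simulations early is studied in [8]. To our knowledge, the statistical cost of requiring a finite expected effort has not been determined before.

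Several tools are borrowed. Ramsey's theorem has been used to reduce algorithms to order-based ones in [14] and [4]. Measuring a loss in additional observations is the idea of deficiency [11]. Our shrinkage and prior come from Hodges and Lehmann [10]; see [13] for second-order minimax theory. The logarithmic gain from Chebyshev polynomials, and the matching bound from moments, follow the approach to unseen species in [18].

Section 2 characterizes the procedures with finite expected effort. Section 3 treats the bias and Section 4 the number of streams. Section 5 gives an example in which the cost is of first order. All proofs are in the Appendix.

## 2. Reduction to the order of resolution

### 2.1. Description

A *procedure* chooses, at each step and possibly at random, either to draw from one of the $N$ streams or to stop. On stopping it reports an element of a compact set $\mathcal A\subset\mathbb R$, such as an estimate or the midpoint of a CI. Guarantees are required over the class $\mathcal F$ of all $F$ with no atom at $\alpha$.

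Fix $r>0$ and $\xi\in(0,1]$. A procedure has *finite effort* if

- it stops almost surely for every $F\in\mathcal F$, and
- $\mathrm E[e^r]<\infty$ whenever $F$ is Hölder continuous with exponent $\xi$ near $\alpha$.

We put
$$k=\lfloor 2r/\xi\rfloor$$
and assume $N>k$. The main case is $r=\xi=1$: the expected effort must be finite when $F$ has a bounded density near $\alpha$. Then $k=2$. Requiring a finite variance gives $k=4$.

We compare procedures with the following *ordered model*. A *profile* is a measurable function $m:[0,1]\to[0,1]$, and $\beta(m)=\int_0^1m$. Draw $N$ independent pairs $(U,Y)$, with $U$ uniform on $[0,1]$ and $Y\mid U\sim\text{Bernoulli}(m(U))$. Let $Y_1,\dots,Y_N$ be the values of $Y$, listed in increasing order of $U$. Only
$$(Y_{k+1},\dots,Y_N)$$
is observed. A *rule* $\rho$ assigns to each such word a distribution on $\mathcal A$. We write $\mathrm P^\rho_m$ for the law of its output.

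Any rule can be run on streams, using the test of [5] with error bound $\varepsilon\le1/4$ and spending sequence $\varepsilon t/(1000+t)$. This test resolves a stream at a time $\tau$, with outcome 1 if it decides $p\le\alpha$ and outcome 0 otherwise. For every $p$, a wrong outcome has probability at most $\varepsilon$.

**Algorithm 1.**

1. Run the test on all $N$ streams in parallel until at least $N-k$ are resolved.
2. Rank the streams from slowest to fastest, breaking ties at random.
3. Apply $\rho$ to the outcomes of the streams with ranks $k+1,\dots,N$.

### 2.2. Procedures with finite effort

The next theorem shows that Algorithm 1 does everything that can be guaranteed with finite effort.

**Theorem 2.1.**

(a) *For every rule $\rho$, Algorithm 1 has finite effort. For every $F\in\mathcal F$ there is a profile $m$ with $\beta(m)=F(\alpha)$ such that the law of the output is within total variation distance $N\varepsilon$ of $\mathrm P^\rho_m$.*

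(b) *For every procedure with finite effort there is a rule $\rho$ with the following property. For each profile $m$ there are finitely supported $F_1,F_2,\ldots\in\mathcal F$, with $F_n(\alpha)=\beta(m)$, under which the law of the output converges weakly to $\mathrm P^\rho_m$.*

The finiteness in (a) is essentially Theorem 2.1 of [6]. Part (b) shows that the number $\lfloor2/\xi\rfloor$ appearing there cannot be lowered by any method. It also shows that, in the worst case, the stopping times and partial sums add nothing to the order of resolution.

For $\xi=1$, the proof of (b) uses the moment condition only for the uniform distribution, which is the distribution of an exact $p$-value under the null hypothesis.

## 3. Bias

The order of resolution can be used to extrapolate to the abandoned streams. Let $B_{N,j}(x)=\binom Njx^j(1-x)^{N-j}$. Given weights $v_1,\dots,v_J$ with $k\le J\le N$ and $v_1=\dots=v_k=1$, define
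$$\hat R=\sum_{j=1}^NY_j-\sum_{j=1}^Jv_j\bigl(Y_j-\tfrac12\bigr),\qquad P(x)=\sum_{j=1}^Jv_jB_{N-1,j-1}(x).\tag{3.1}$$
The statistic $\hat R$ does not involve $Y_1,\dots,Y_k$. The $j$th smallest $U$ has density $NB_{N-1,j-1}$, so
$$\bigl|\mathrm E_m\hat R-N\beta(m)\bigr|=N\Bigl|\int_0^1\bigl(m-\tfrac12\bigr)P\Bigr|\le b,\qquad b:=\frac N2\int_0^1|P|.\tag{3.2}$$
The condition $v_1=\dots=v_k=1$ is equivalent to $P(x)=1+O(x^k)$ as $x\to0$.

Taking $J=k$ counts each abandoned stream as one half and gives $b=k/2$. The estimate $\hat R/N$ then has bias at most $k/(2N)$. This is far from the best possible.

**Theorem 3.1.** *Let $k\ge1$. There is a constant $C_k$ such that*
$$\frac1{2N^2}\le\inf\,\sup_{F\in\mathcal F}\bigl|\mathrm E\hat\beta-F(\alpha)\bigr|\le\frac{C_k}{N^2},$$
*where the infimum is over all bounded estimators $\hat\beta$ computed from $N$ streams with finite effort.*

The proof puts no limit on the size of the weights, and hence on the variance. For CIs we use the smaller weights of Lemma B.1, which achieve $b=O(1/\log N)$ and involve only the $O(\log N)$ slowest streams.

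## 4. The number of streams

We now require a closed CI of length $\Delta$ with coverage probability at least $1-\gamma$, where $\gamma\in(0,1)$ is fixed. Randomization is allowed. Let $\Phi$ and $\phi$ be the standard normal CDF and density, let $Z$ be standard normal, and put $z=\Phi^{-1}(1-\gamma/2)$.

### 4.1. Description of the interval

Let $\delta=N^{-1/2}$ and take weights as in (3.1). Let $g$ be the bounded solution of Stein's equation
$$g'(x)-xg(x)=2b\,(|x|-\mathrm E|Z|).\tag{4.1}$$
By [3], Lemma 2.4, the functions $g$, $g'$ and $g''$ are bounded by $4b$. For a sufficiently large constant $A$, depending only on $\gamma$, put
$$G(u)=u+\delta\psi(u)+\delta^2g(u/\sqrt\delta),\qquad\psi(u)=u(1-Au^2)_+^3 .$$
If $b$ stays bounded, $G$ is increasing for large $N$.

**Algorithm 2.**

1. Compute $\hat R$ by Algorithm 1, and draw $V$ uniformly from $(-\frac12,\frac12)$.
2. Let $\hat u=G^{-1}\bigl(2(\hat R+V)/N-1\bigr)$.
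3. Report the interval of length $\Delta$ centred at the point of $[0,1]$ nearest to $(1+\hat u)/2$.

The term $\psi$ shrinks the estimate towards $1/2$, where the binomial variance is largest. The term $g$ spreads the damage done by the bias evenly over the hardest values of $\beta$.

### 4.2. The minimal number of streams

We compare three minimal values of $N$.

- $N_0$ is the smallest $N$ for which such a CI can be based on an exact Binomial$(N,\beta)$ observation.
- $N_k^\Sigma$ is the smallest $N$ for which this can be done in the ordered model, for all profiles, by a rule that uses only $Y_{k+1}+\dots+Y_N$.
- $N_k$ is the smallest $N$ for which this can be done, for all $F\in\mathcal F$, by a procedure with finite effort.

**Theorem 4.1.** *Fix $k\ge1$ and $\gamma\in(0,1)$, and let $n_\Delta=(z/\Delta-1)^2$. As $\Delta\to0$:*

(a) $N_0=n_\Delta+O(n_\Delta^{1/5})$.

(b) $N_k^\Sigma-N_0\sim k\sqrt{8/\pi}\;n_\Delta^{1/4}$.

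(c) *There are constants $0<c<C$ such that, for all small $\Delta$,*
$$c\,\frac{n_\Delta^{1/4}}{\log n_\Delta}\le N_k-N_0\le C\,\frac{n_\Delta^{1/4}}{\log n_\Delta}.$$

*The upper bounds in (b) and (c) are attained by Algorithm 2, with $\varepsilon$ small enough.*

Heuristically, the exponent $1/4$ arises as follows. The best binomial CI has a shrinkage bias of size $|\beta-\frac12|/\sqrt N$, and the hardest values of $\beta$ lie within about $N^{-1/4}$ of $1/2$. A further bias $b/N$ therefore changes the squared error by a cross term of order $bN^{-7/4}$. One more dataset is worth $N^{-2}$, so the cost is of order $bN^{1/4}$ datasets.

For comparison, the union over $k$ unresolved outcomes lengthens a binomial CI by about $k/N$, and making up for this takes about $2k/\Delta$ datasets. For $k=2$ and $\Delta=\gamma=0.01$ this is 400, whereas the leading term in (b) is 51.

## 5. Example: certifying a small rejection probability

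Near the ends of $[0,1]$ the price is much higher. Suppose that a procedure may certify that $\beta<\Delta$. We ask that it does so with probability at most $\gamma$ whenever $\beta\ge\Delta$, and with probability at least $1-\eta$ whenever $\beta=0$, where $\eta\in(0,1)$.

**Corollary 5.1.** *Let $\pi_N=\mathrm P(\mathrm{Binomial}(N,\Delta)\le k)$. If $\pi_N<\gamma$, such a procedure with finite effort exists for every $\eta$. If $\pi_N>\gamma/(1-\eta)$, none exists.*

For $\gamma=0.05$ and small $\eta$ and $\Delta$, exact outcomes require $N\approx3.00/\Delta$, the familiar rule of three. With finite expected effort ($k=2$) one needs $N\approx6.30/\Delta$, more than twice as many datasets.

## 6. Conclusions

Requiring a finite expected effort amounts to hiding the two slowest outcomes and revealing the order of the others (Theorem 2.1). For a CI of fixed length, the resulting cost in datasets is unbounded, but it is much smaller than the cost of allowing for every outcome of the hidden streams (Theorem 4.1).

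Some questions remain. We have not found the constants in Theorems 3.1 and 4.1(c), and the best rules may be nonlinear in the outcomes. The gain from the order is only logarithmic, and we do not claim that it is visible at practical sample sizes. Finally, we have fixed the number of datasets in advance and asked only that the expected effort be finite. The effort can be large when $N$ is close to its minimum.

## Appendix A. Finite effort

Throughout the Appendix, $c$ and $C$ denote positive constants that may change from line to line.

Call $\mathbf p\in[0,1]^N$ *regular* for a procedure if it stops almost surely when $(p_1,\dots,p_N)=\mathbf p$. Let $\Pi(\mathbf p)$ be the possibly defective law of the output. The laws of the first $t$ draws under $\mathbf p$ and $\mathbf p'$ differ by at most $t\max_i|p_i-p_i'|$ in total variation. Hence $\Pi$ is continuous in total variation at every regular point.

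**Lemma A.1.** *If a procedure has finite effort, then $(\alpha,\dots,\alpha,\mathbf q)$, with $k$ copies of $\alpha$, is regular for Lebesgue almost every $\mathbf q\in[0,1]^{N-k}$.*

*Proof.* Let $F_\xi$ have density proportional to $|p-\alpha|^{\xi-1}$. It is Hölder continuous with exponent $\xi$. Under $\mathrm P$, let all $p_i$ be drawn from $F_\xi$. Under $\mathrm P^*$, let $p_1=\dots=p_k=\alpha$ and draw the others from $F_\xi$.

Suppose that the first $t$ draws include $n_i$ from stream $i$, with $s_i$ successes. Their likelihood ratio is
$$\frac{d\mathrm P}{d\mathrm P^*}=\prod_{i=1}^k\int\Bigl(\frac p\alpha\Bigr)^{s_i}\Bigl(\frac{1-p}{1-\alpha}\Bigr)^{n_i-s_i}dF_\xi(p).$$
Let $0<x\le\min(\alpha,1-\alpha)/(2\sqrt t)$. The average of the integrand at $\alpha+x$ and $\alpha-x$ is at least the geometric mean of these two values, which is
$$\Bigl(1-\frac{x^2}{\alpha^2}\Bigr)^{s_i/2}\Bigl(1-\frac{x^2}{(1-\alpha)^2}\Bigr)^{(n_i-s_i)/2}\ge\Bigl(1-\frac1{4t}\Bigr)^{t/2}\ge\frac12 .$$
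Each factor is therefore at least $ct^{-\xi/2}$, and
$$\mathrm P(e>t)\ge ct^{-k\xi/2}\,\mathrm P^*(e=\infty).$$
Now $\sum_tt^{r-1}\mathrm P(e>t)<\infty$, while $k\xi/2\le r$. Thus $\mathrm P^*(e=\infty)=0$. The claim follows because $F_\xi$ is equivalent to Lebesgue measure. ∎

*Proof of Theorem 2.1.* (a) The boundaries of the test are $\alpha t+o(t)$ ([6], Lemma A.1), so $\tau<\infty$ almost surely if $p\ne\alpha$. If $F$ is Hölder continuous with exponent $\xi$ near $\alpha$, then $\mathrm P(\tau>t)=o(t^d)$ for every $d>-\xi/2$ ([6], Lemma A.2). Also
$$\mathrm P(e>Nt)\le\binom N{k+1}\mathrm P(\tau>t)^{k+1}.$$
Since $(k+1)\xi/2>r$, we have $\mathrm E[e^r]<\infty$.

Let $F\in\mathcal F$. Add an independent uniform variable on $(0,1)$ to $\tau$ to break ties, and let $U$ be the survival function of this sum, evaluated at the sum. Then $U$ is uniform, and slower streams have smaller $U$. With $Y$ the outcome, Algorithm 1 observes the ordered model with profile $m_\varepsilon(u)=\mathrm P(Y=1\mid U=u)$.

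We have $|\beta(m_\varepsilon)-F(\alpha)|\le\varepsilon$. Mixing $m_\varepsilon$ with the constant 0 or 1 gives a profile $m$ with $\beta(m)=F(\alpha)$ and $\int|m-m_\varepsilon|\le\varepsilon$. The laws of the $N$ pairs under $m$ and $m_\varepsilon$ differ by at most $N\varepsilon$.

(b) Permuting the streams at random does not change the behaviour of the procedure under any $F$. We may therefore assume that $\Pi$ is symmetric.

Given $d_1>d_2>\dots\to0$, put $x(i,1)=\alpha-d_i$ and $x(i,0)=\alpha+d_i$. For $I=\{i_1>\dots>i_{N-k}\}$ and $w\in\{0,1\}^{N-k}$, let
$$\mathbf p(I,w)=\bigl(\alpha,\dots,\alpha,\,x(i_1,w_1),\dots,x(i_{N-k},w_{N-k})\bigr).$$
We choose the $d_i$ in three steps.

First, draw them independently and uniformly from the intervals $(2^{-i-1}a,2^{-i}a)$, where $a=\min(\alpha,1-\alpha)$. By Lemma A.1, almost surely all of the countably many points $\mathbf p(I,w)$ are regular. Fix such a sequence.

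Second, the family $(\Pi(\mathbf p(I,w)))_w$ lies in a compact metric space, since $\mathcal A$ is compact and we use the weak topology. Partition this space into finitely many sets of diameter at most $1/l$, and colour $I$ by the set containing its family. Ramsey's theorem gives an infinite set of indices whose subsets of size $N-k$ all have the same colour. Repeat this inside the previous set for $l=1,2,\dots$, and pass to a diagonal subsequence. After relabelling, there are distributions $\rho(w)$ such that
$$\Pi(\mathbf p(I,w))\to\rho(w)\quad\text{as }\min I\to\infty.\tag{A.1}$$
This defines the rule $\rho$.

Third, thin the sequence recursively so that the following holds for every $i$. If $I\subset\{1,\dots,i\}$, then moving the $k$ copies of $\alpha$ in $\mathbf p(I,w)$ by at most $d_{i+1}$ changes $\Pi$ by at most $1/i$ in total variation. This is possible by continuity at finitely many regular points, and it preserves (A.1).

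Given $m$, let $F_n$ be the law of $x(2n+1-\lceil nU\rceil,Y)$, where $(U,Y)$ is drawn as in the ordered model. Then $F_n(\alpha)=\beta(m)$. With probability at least $1-N^2/n$, the $N$ values of $\lceil nU\rceil$ are distinct. In that case, ordering the $p_i$ by their distance from $\alpha$ is the same as ordering by $U$.

By the third step, replacing the $k$ nearest $p_i$ by $\alpha$ changes $\Pi$ by at most $1/n$. All indices used exceed $n$, so by (A.1) the resulting law is uniformly close to $\rho(Y_{k+1},\dots,Y_N)$. Averaging gives weak convergence to $\mathrm P^\rho_m$. ∎

*Proof of Corollary 5.1.* Consider the rule that certifies exactly when the observed word is zero. It certifies surely if $\beta(m)=0$. If $\beta(m)\ge\Delta$, it certifies with probability at most $\pi_N$, because $\sum_jY_j$ is Binomial$(N,\beta(m))$. Now apply Theorem 2.1(a) with $\varepsilon$ small.

Conversely, Theorem 2.1(b) turns a procedure into a rule with the same guarantees. Taking $m=0$ shows that this rule certifies on the zero word with probability at least $1-\eta$. When $m$ is the indicator of $[0,\Delta]$, the zero word has probability $\pi_N$. Hence $(1-\eta)\pi_N\le\gamma$. ∎

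## Appendix B. Weights and moments

We use Markov's inequality: a polynomial $Q$ of degree at most $d$ on an interval of length $L$ satisfies $\|Q'\|_\infty\le2d^2\|Q\|_\infty/L$.

Define the polynomial $q_n$, of degree $n-1$, by
$$q_n(\sin^2\theta)=\Bigl(\frac{\sin n\theta}{n\sin\theta}\Bigr)^2 .$$
Then $q_n(0)=1$ and $0\le q_n(t)\le\min\{1,1/(n^2t)\}$ on $[0,1]$. In terms of the Chebyshev polynomial $T_n$, we have $2n^2t\,q_n(t)=1-T_n(1-2t)$. The coefficient of $t^i$ in $T_n(1-2t)$ has modulus
$$4^i\prod_{l<i}(n^2-l^2)\big/(2i)!.$$
So the coefficient of $t^i$ in $q_n$ has modulus at most $(2n)^{2i}/(2i)!$.

*Proof of Theorem 3.1.* Suppose that an estimator has worst-case bias $B$. By Theorem 2.1(b), some rule has bias at most $B$ for every profile. Let $m$ be the indicator of $[0,x]$. The number of ones among $Y_1,\dots,Y_N$ is Binomial$(N,x)$, and the observed word is zero whenever this number is at most $k$. The bias therefore has the form
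$$a_0+\sum_{j>k}a_jB_{N,j}(x)-x .$$
This polynomial has degree at most $N$ and derivative $-1$ at 0. Markov's inequality gives $B\ge1/(2N^2)$.

For the upper bound, take $n=\lfloor N/(k+1)\rfloor$ and $P=q_n^{k+1}H$. Here $H$ is the Taylor polynomial of $q_n^{-k-1}$ at 0 of degree $k-1$, whose $i$th coefficient is $O(n^{2i})$. Then $\deg P<N$ and $P(x)=1+O(x^k)$, so $P$ defines weights through (3.1). Moreover,
$$\int_0^1|P|\le C\int_0^\infty(1+n^2x)^{k-1}\min\{1,(n^2x)^{-k-1}\}\,dx\le\frac C{n^2}.$$
Use $\hat R/N$, and apply (3.2) and Theorem 2.1(a) with $\varepsilon$ small. ∎

**Lemma B.1.** *For fixed $k\ge1$ and large $N$, there are weights with $J=O(\log N)$, $\sum_j|v_j|\le N^{1/10}$ and $b=O(1/\log N)$.*

*Proof.* Let $n=\lfloor c_0\log N\rfloor$, where $c_0>0$ is chosen below. Put $d=(k+1)n$, $L=4d$ and $M=N-1-d$. Define
$$Q(s)=q_n(s/L)^{k+1}H(s),\qquad P(x)=(1-x)^MQ(Mx),$$
where $H$ has degree less than $k$ and is chosen so that $P(x)=1+O(x^k)$.

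The polynomial $(1-s/M)^Mq_n(s/L)^{k+1}$ has constant term 1, and its $i$th coefficient is $O(n^i)$ for $i<k$. Hence the $i$th coefficient of $H$ is $O(n^i)$ as well. Writing $Q(s)=\sum_{i\le d}Q_is^i$, we obtain
$$\sum_i|Q_i|s^i\le C(1+ns)^{k-1}\exp(\sqrt{sL}/2),\qquad s\ge0.\tag{B.1}$$

We have $N\int_0^1|P|\le(N/M)\int_0^\infty\exp(-s)|Q(s)|\,ds$. On $[0,L]$,
$$|Q(s)|\le C(1+ns)^{k-1}\min\{1,(ns)^{-k-1}\},$$
which contributes $O(1/n)$ to the integral. By (B.1), the range $s>L$ contributes an amount that is exponentially small in $n$. Thus $b=O(1/n)$.

Multiplying $x^i(1-x)^M$ by $(x+(1-x))^{d-i}$ shows that $J\le d+1$ and
$$v_{j+1}=\binom{N-1}j^{-1}\sum_{i\le j}Q_iM^i\binom{d-i}{j-i}.$$
Since $\binom{N-1}j\ge M^j/j!$ and $j\le d\le M$,
$$|v_{j+1}|\le2^d\sum_i|Q_i|\,i!=2^d\int_0^\infty\exp(-s)\sum_i|Q_i|s^i\,ds\le\exp(Cn).$$
The last step uses (B.1) and $\sqrt{sL}/2\le s/2+L/8$. Taking $c_0$ small completes the proof. ∎

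**Lemma B.2.** *For fixed $k\ge1$ and large $N$, there is a random variable $\lambda$ with $|\lambda|\le C\log N$ and $\mathrm E\lambda\ge c/\log N$ such that*
$$\sum_{j>k}\bigl|\mathrm E[\operatorname{sign}(\lambda)B_{N,j}(|\lambda|/N)]\bigr|\le1/N .$$

*Proof.* Let $d=\lceil\log N\rceil$ and $L=d/15$. By Markov's inequality, the function $x$ has uniform distance at least $L/(2d^2)$ on $[0,L]$ from the span of $x^{k+1},\dots,x^d$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,L]$ of total variation 1 with
$$\int x\,d\nu\ge\frac L{2d^2},\qquad\int x^i\,d\nu=0\quad(k<i\le d).$$
Draw $|\lambda|$ from $|\nu|$ and give it the sign of $d\nu/d|\nu|$. Then $\mathrm E\lambda=\int x\,d\nu$.

For $j>k$, expand $B_{N,j}(x/N)$ in powers of $x$. Only the powers above $d$ survive integration against $\nu$. The sum in the lemma is therefore at most
$$\sum_{i>d}2^i\binom Ni\Bigl(\frac LN\Bigr)^i\le\sum_{i>d}\frac{(2L)^i}{i!}\le\sum_{i>d}\exp(-i)\le\frac1N,$$
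where we used $i!\ge i^i\exp(-i)$ and $2\exp(2)<15$. ∎

## Appendix C. Coverage

Let $\delta=N^{-1/2}$ and $y=\Delta\sqrt N$. All estimates are uniform for $y$ in a fixed compact subset of $(0,\infty)$. We work on the scale $u=2\beta-1$, on which the CI has half-length $\Delta$. Put
$$\Gamma=2\Phi(y(1+\delta))-1,\qquad\Psi(M,s,h)=\mathrm P(|sZ-M|\le h).$$
The function $\Psi$ is even in $M$, and Taylor expansion at $(M,s^2)=(0,1)$ gives
$$\Psi(M,s,h)=2\Phi(h)-1-h\phi(h)(M^2+s^2-1)+O\bigl(M^4+(1-s^2)^2\bigr).\tag{C.1}$$

We also use the classical expansion of the binomial distribution ([16], Chapter VII). Let $B\sim$ Binomial$(n,x)$ with $x\in[\frac15,\frac45]$, and let $\sigma^2=nx(1-x)$. Then, uniformly in $w$,
$$\mathrm P(B+V-nx\le\sigma w)=\Phi(w)+\frac{1-2x}{6\sigma}(1-w^2)\phi(w)+O(1/n).\tag{C.2}$$
The classical statement covers the case where $nx+\sigma w$ is a half-integer. Adding $V$ interpolates linearly between these points, which introduces a further error $O(1/n)$.

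**Lemma C.1.** *Suppose that $J=O(\log N)$, $\sum_j|v_j|\le N^{1/10}$ and $b=O(1)$. In the ordered model, the interval of Algorithm 2 has coverage at least*
$$\Gamma-4\sqrt{2/\pi}\;y\phi(y)\,b\,\delta^{3/2}-O(N^{-4/5}),$$
*uniformly over all profiles.*

*Proof.* Let $X=2(\hat R+V)/N-1$ and $x=u/\sqrt\delta$. The interval covers if $G(u-\Delta)\le X\le G(u+\Delta)$. By Taylor expansion, this says that $(X-u)/\delta$ lies between
$$\psi(u)+\delta g(x)\pm h+O(\delta^2),\qquad h=y\bigl(1+\delta\psi'(u)+\delta^{3/2}g'(x)\bigr).$$

Condition on the $J$ pairs with the smallest $U$. Let $U_*$ be the largest of these values, with $U_*=0$ if $J=0$. The sum of the other $Y_j$ is then Binomial$(N-J,\beta')$, where $\beta'$ is the average of $m$ over $(U_*,1)$. In particular, $|\beta'-\beta|\le U_*$.

Let $D$ be the conditional mean of $\hat R-N\beta$. Then $|\mathrm ED|\le b$ and $|D|\le J+\sum_j|v_j|+NU_*$. The event $NU_*>N^{1/10}$ has probability $O(N^{-3})$. Discarding it changes the coverage and $\mathrm ED$ by $O(N^{-2})$, and leaves $D=O(N^{1/10})$. Put
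$$M=\psi(u)+\delta g(x)-2\delta D,\qquad s^2=\frac{4(N-J)\beta'(1-\beta')}N=1-u^2+O(N^{-9/10}).$$

First let $|u|\le A^{-1/2}$, where $A\ge4$. By (C.2), the conditional coverage is $\Psi(M,s,h)+O(\delta^2)$ plus a skewness term. Because $(1-w^2)\phi(w)$ is even, the skewness term is
$$O\bigl(\delta(|u|+U_*)|M|\bigr)=O(\delta u^2+N^{-4/5}).$$
Since $\psi(u)=u+O(|u|^3)$,
$$\mathrm EM^2\le\psi(u)^2+2\delta^{3/2}\bigl(xg(x)+2b|x|\bigr)+O(\delta u^2+N^{-4/5}).$$
Since $\psi'(u)=1+O(u^2)$,
$$2\Phi(h)-1=\Gamma+2y\phi(y)\delta^{3/2}g'(x)+O(\delta u^2+\delta^2).$$
Inserting these into (C.1), the coverage is at least
$$\Gamma+2y\phi(y)\delta^{3/2}\bigl[g'(x)-xg(x)-2b|x|\bigr]+y\phi(y)\bigl(u^2-\psi(u)^2\bigr)-C_0u^4-O(\delta u^2+N^{-4/5}).$$
The constant $C_0$ does not depend on $A$, because $|\psi(u)|\le|u|$.

By (4.1), the square bracket equals $-2b\sqrt{2/\pi}$. Also $u^2-\psi(u)^2\ge Au^4$. Choose $A$ so that $Ay\phi(y)\ge C_0+1$. The remaining surplus $u^4$ absorbs the term $O(\delta u^2)$ at a cost of $O(\delta^2)$, which gives the claim.

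Now let $|u|>A^{-1/2}$. Then $\psi(u)=0$, so $M=o(1)$ and $h=y+o(1)$. Apply the central limit theorem, or Chebyshev's inequality when $s\to0$. The coverage is at least
$$2\Phi\bigl(y/\sqrt{1-1/A}\bigr)-1-o(1),$$
which exceeds $\Gamma$ for large $N$. ∎

For the lower bounds we use the following prior. Let $\mu\sim\text{Beta}(\sqrt N/2,\sqrt N/2)$, $u'=2\mu-1$ and $R\mid\mu\sim$ Binomial$(N,\mu)$. Fix $a>0$ and let $\chi(x)=\tanh(ax)$. Given $(\mu,R)$, draw $\zeta=\pm1$ with mean $\chi(u'/\sqrt\delta)$.

**Lemma C.2.** *Let $(\Lambda,\Theta,W)$ have a conditional law, given $(\mu,R,\zeta)$, that depends only on $\zeta$. Suppose that:*

- *$|\Lambda|,|\Theta|\le C\log N$, and $\mathrm E[\Theta\mid\zeta]$ does not depend on $\zeta$;*
- *$\mathrm E[\Lambda\mid\zeta=1]-\mathrm E[\Lambda\mid\zeta=-1]=4b\ge0$;*
- *the two conditional laws of $W$ are within $O(1/N)$ in total variation.*

*Put $u=u'+(\Lambda-\Theta u')/N$. Then every randomized estimator $\hat u$ based on $(R,W)$ satisfies*
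$$\mathrm P(|\hat u-u|\le\Delta)\le\Gamma-4\bigl(\mathrm E\chi'(Z)+o(1)\bigr)y\phi(y)\,b\,\delta^{3/2}+O(\delta^2\log^2N).$$

*Proof.* By a maximal coupling, at a cost of $O(1/N)$, we may assume that $W$ is independent of $(\mu,R,\zeta)$.

Let $\bar u=\mathrm E[u'\mid R]$ and $s^2=(1-\bar u^2)/(N+\sqrt N)$. The beta moments give
$$\mathrm E\bar u^2=\frac\delta{(1+\delta)^2},\qquad\mathrm E\bar u^4\le\mathrm Eu'^4=O(\delta^2).$$
Also $u'/\sqrt\delta$ converges in law to $Z$, and $\mathrm E(u'-\bar u)^2=O(\delta^2)$. Hence $\bar u/\sqrt\delta$ converges in law to $Z$ as well. We may discard the event $|\bar u|>1/2$, which has probability $O(\delta^2)$.

Given $R$, the variable $\mu$ has a beta distribution. By Stirling's formula and Taylor expansion, $Z_*=(u'-\bar u)/s$ has a density $f$ satisfying
$$f(x)=\phi(x)\bigl(1+\delta(a_1x+a_3x^3)\bigr)+O(\delta^2)\tag{C.3}$$
uniformly on bounded sets, where $a_1$ and $a_3$ are bounded. Further,
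$$\frac{u-\bar u}s=\Bigl(1-\frac\Theta N\Bigr)Z_*+\omega,\qquad\omega=\frac{\Lambda-\Theta\bar u}{Ns}=O(\delta\log N).$$
Define $\omega_0$ and $\omega_1$ by $\omega_0\pm\omega_1=\mathrm E[\omega\mid\zeta=\pm1,R,W]$. Put $h=\Delta/s$ and $w(x)=\chi((\bar u+sx)/\sqrt\delta)$. Given $(R,W)$, the pair $(Z_*,\zeta)$ has density $f(x)(1+\zeta w(x))/2$.

We bound the posterior probability that $(u-\bar u)/s$ lies in $[t-h,t+h]$, uniformly in $t$. For $|t|\le1$, expanding at the two endpoints shows that it equals
$$\int_{t-h}^{t+h}f-\Bigl[\phi(x)\bigl(\omega_0+\omega_1w(x)\bigr)\Bigr]_{x=t-h}^{x=t+h}+O(\delta^2\log^2N).$$
The correction in (C.3) is odd, so the integral is at most
$$2\Phi(h)-1-ct^2+O(\delta|t|+\delta^2).$$
The square bracket equals $\phi(h)\omega_1(w(h)-w(-h))+O(|t|\,\delta\log N)$. Moreover,
$$w(h)-w(-h)=2hs\,\delta^{-1/2}\chi'(\bar u/\sqrt\delta)+O(\delta).$$
Maximizing over $t$ gives the bound
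$$2\Phi(h)-1-2h\phi(h)\,s\,\omega_1\,\delta^{-1/2}\chi'(\bar u/\sqrt\delta)+O(\delta^2\log^2N).\tag{C.4}$$
For $|t|>1$, the posterior probability is at most $\Psi(1,1,h)+o(1)$, by (C.3) and Scheffé's lemma. This is smaller than (C.4) for large $N$.

It remains to average (C.4). The mean of $s\omega_1$ over $W$ is $2b/N$. Also
$$h=y\bigl(1+\delta/2+\bar u^2/2\bigr)+O(\delta^2+\bar u^4),$$
so the mean of $2\Phi(h)-1$ is $\Gamma+O(\delta^2)$. Finally, the mean of $h\phi(h)\chi'(\bar u/\sqrt\delta)$ is $y\phi(y)(\mathrm E\chi'(Z)+o(1))$. ∎

*Proof of Theorem 4.1.* Write $n=n_\Delta$ and $N=n+x$, with $|x|\le n^{1/3}$. Then $y\to z$ and $y(1+\delta)=z+\Delta(\sqrt N-\sqrt n)$. Hence
$$\Gamma=1-\gamma+(z\phi(z)+o(1))\,x/n .$$
By Lemma C.1, Algorithm 2 has coverage strictly above $1-\gamma$ in the ordered model once
$$x\ge\bigl(4\sqrt{2/\pi}+o(1)\bigr)\,b\,n^{1/4}+Cn^{1/5}.\tag{C.5}$$
By Lemma C.2, coverage $1-\gamma$ under a prior of the kind described there requires
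$$x\ge\bigl(4\,\mathrm E\chi'(Z)-o(1)\bigr)\,b\,n^{1/4}-Cn^{1/5}.\tag{C.6}$$

(a) Use (C.5) with no weights, so that $\hat R$ is the full binomial count and $b=0$. Use (C.6) with $\Lambda=\Theta=0$. Smaller $N$ need not be considered, since observations can be discarded.

Constant profiles and Theorem 2.1(b) show that $N_k^\Sigma\ge N_0$ and $N_k\ge N_0$. It therefore suffices to consider $|x|\le n^{1/3}$ in the other two parts.

(b) The upper bound is (C.5) with $J=k$ and $b=k/2$.

For the lower bound we may assume that $\mu\in[\frac14,\frac34]$, since this fails with probability $O(\delta^2)$. If $\zeta=-1$, choose a profile that is 0 on $[0,\frac18]$ and has integral $\mu$. If $\zeta=1$, choose one that is 1 on $[0,\frac18]$ and has integral $\mu+k/N$. Up to an exponentially small error, the observed sum is Binomial$(N,\mu)$ in the first case and Binomial$(N,\mu+k/N)-k$ in the second.

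These two laws are close. For $j=N\mu+t$ with $|t|\le N/8$, the terms linear in $t$ cancel in the Taylor expansion of
$$\log\frac{B_{N,j+k}(\mu+k/N)}{B_{N,j}(\mu)},$$
leaving $O(1/N+t^2/N^2)$. So the two laws differ by $O(1/N)$ in total variation, and we may replace the observed sum by $R$.

Lemma C.2 now applies with $\Lambda=k(1+\zeta)$, $\Theta=0$, $W$ constant and $b=k/2$. As $a\to\infty$, we have $\mathrm E\chi'(Z)=\mathrm E[Z\chi(Z)]\to\sqrt{2/\pi}$. Thus (C.6) matches (C.5).

(c) The upper bound follows from (C.5), Lemma B.1 and Theorem 2.1(a), with $N\varepsilon$ smaller than the excess coverage.

For the lower bound, Theorem 2.1(b) turns any procedure with finite effort and coverage $1-\gamma$ into a rule with the same coverage for all profiles. Here we use the portmanteau theorem and the fact that the CI is closed.

Draw $\lambda$ as in Lemma B.2, independently of $(\mu,R,\zeta)$, and put $\Lambda=\zeta\lambda$ and $\Theta=|\lambda|$. Let the profile equal $\mathbb I[\Lambda>0]$ on $[0,\Theta/N]$ and $\mu$ elsewhere. Then
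$$2\beta(m)-1=u'+(\Lambda-\Theta u')/N .$$
Let $K\sim$ Binomial$(N,\Theta/N)$ count the values of $U$ in $[0,\Theta/N]$, and put
$$W=\bigl(K,\ \operatorname{sign}(\Lambda)\,\mathbb I[K>k]\bigr).$$
The observed word consists of $(K-k)_+$ copies of $\mathbb I[\Lambda>0]$, followed by independent Bernoulli$(\mu)$ letters. It can therefore be simulated from $(R,W)$.

The total variation distance between the laws of $W$ given $\zeta=1$ and given $\zeta=-1$ is the sum in Lemma B.2, which is at most $1/N$. Hence Lemma C.2 applies with $b=\mathrm E\lambda/2\ge c/\log N$. Together with (a), inequality (C.6) gives the claim. ∎
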